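# A SHORT CONVERGENCE PROOF FOR SPLIT MINIMIZATION WITH MULTIPLE OUTPUT SETS UNDER THE RESOLVENT INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Godwin, Alakoya, Mewomo and Yao for an inertial Halpern method in $p$-uniformly convex and uniformly smooth Banach spaces. One identity for Bregman averages handles all three averaging steps of the method. Convergence then follows directly, with no preliminary boundedness argument and no lemma on real sequences. All the original parameter ranges are covered. Like the original proof, ours uses a resolvent inequality for the proximal maps, which always holds for metric proximal maps. For Bregman proximal maps it must be taken as a hypothesis: an example in the plane shows that the theorem is false without it.

**Keywords.** Bregman distance; Halpern iteration; Inertial method; Proximal map; Split minimization problem.

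## 1. INTRODUCTION

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Schöpfer, Schuster and Louis [2] treated it in Banach spaces, and Reich and Tuyen [3] studied a null point version with several output spaces.

In 2022, Godwin, Alakoya, Mewomo and Yao [4] considered the problem of finding a point of
$$\Gamma=\bigcap_{j=1}^m \operatorname{Fix}(S_j)\cap\bigcap_{i=0}^N T_i^{-1}(\arg\min f_i). \tag{1.1}$$
Here the $S_j$ are Bregman relatively nonexpansive, the $f_i$ are convex, and the $T_i$ are bounded linear operators with $T_0=I$. Their main result [4, Theorem 4.1] asserts that an inertial Halpern method converges strongly to the Bregman projection of its anchor onto $\Gamma$. Its proof bounds the iterates, estimates the inertial term in a separate lemma, and concludes with the subsequence lemma of Saejung and Yotkaew [5].

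The closest general result we know is that of Aoyama, Kimura and Kohsaka [6, Theorem 4.1], for Halpern iterations without inertia and with the normalized duality map. Its proof also starts with boundedness. It then uses the variational characterization of the projection and the sequence lemmas of Xu [7] and Maingé [8].

The proof below is simpler than these in three respects.

1. An exact identity replaces the separate convexity estimates for the averaging steps. It also produces the function that the projection minimizes, so the variational characterization is not needed.
2. We examine only the indices at which the error fails to drop by $\delta\alpha_n$, where $\alpha_n$ is the weight of the anchor. At those indices a single inequality gives boundedness, vanishing residuals and a small error.
3. The inertial term costs one line, whatever its sign and whether or not its coefficient exceeds $1$.

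The identity is known as the bias–variance decomposition for Bregman distances; see Pfau [9]. The idea of examining indices where the error does not decrease is due to Maingé [8], and a related level-crossing argument appears in [10, Lemma 3.1]. The margin $\delta\alpha_n$ is what lets us do without the sequence lemmas.

One point in the original statement needs care. In [4] the proximal map is defined with a Bregman distance, and inequality (P) below is quoted as one of its properties [4, (2.1)]. That inequality belongs to metric resolvents [11] and can fail for Bregman ones. We prove the theorem for metric proximal maps with no extra hypothesis, and for Bregman proximal maps whenever (P) holds. Section 5 shows that the Bregman statement is false if (P) is dropped. That section is not used in the convergence proof.

## 2. PRELIMINARIES

Let $p,q>1$ with $1/p+1/q=1$, and let $X$ be a $p$-uniformly convex and uniformly smooth real Banach space. Then $X$ is reflexive. The duality map $J=J_X^p$, the gradient of $\frac1p\|\cdot\|^p$, satisfies $\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q$. It is a bijection onto $X^*$ with inverse $J_{X^*}^q$, and it is uniformly continuous on bounded sets [12]. As in [4], the Bregman distance is written
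$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
It is convex and continuous in $y$, hence weakly lower semicontinuous in $y$.

The standard inequalities for a $p$-uniformly convex space and its $q$-uniformly smooth dual [13] give constants $c,C_q>0$ such that, for $x,y\in X$ and $\xi,\eta\in X^*$,
$$\|y\|^p\ge\|x\|^p+p\langle Jx,y-x\rangle+pc\|y-x\|^p,$$
$$\|\eta\|^q\le\|\xi\|^q+q\langle\eta-\xi,J^{-1}\xi\rangle+C_q\|\eta-\xi\|^q.$$
With $\eta=Jx$ and $\xi=Jy$, these read
$$c\|x-y\|^p\le\Delta_p(x,y)\le\frac{C_q}{q}\|Jx-Jy\|^q. \tag{2.1}$$

Expanding the definition gives the three-point identity [14]
$$\Delta_p(x,s)=\Delta_p(y,s)+\Delta_p(x,y)+\langle Jx-Jy,y-s\rangle. \tag{2.2}$$
Suppose that $Jy=\sum_k t_kJv_k$ is a finite convex combination. Put $x=v_k$ in (2.2) and average. The last term cancels, leaving
$$\Delta_p(y,s)+\sum_k t_k\Delta_p(v_k,y)=\sum_k t_k\Delta_p(v_k,s). \tag{2.3}$$

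**Definition 2.1.** A map $S:X\to X$ with $\operatorname{Fix}(S)\neq\emptyset$ is *Bregman relatively nonexpansive* if

(a) $\Delta_p(Sx,s)\le\Delta_p(x,s)$ for all $x\in X$ and $s\in\operatorname{Fix}(S)$;

(b) $a_k\rightharpoonup a$ and $a_k-Sa_k\to0$ imply $a\in\operatorname{Fix}(S)$.

**Definition 2.2.** Let $f:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $\lambda>0$. We write $\operatorname{Prox}_\lambda^f x$ for a minimizer of $f+\lambda^{-1}d(\cdot,x)$, where the kernel $d(v,x)$ is a fixed one of
$$\tfrac1p\|v-x\|^p,\qquad \Delta_p(x,v),\qquad \Delta_p(v,x).$$
The first gives the *metric* proximal map. The second gives the usual *Bregman* proximal map, and the third is the Bregman formula printed in [4]. For the third, minimizers are presumed to exist and any selection is allowed.

The *resolvent inequality* is
$$\big\langle J(x-\operatorname{Prox}_\lambda^f x),\ \operatorname{Prox}_\lambda^f x-s\big\rangle\ge0\qquad(x\in X,\ s\in\arg\min f). \tag{P}$$
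It always holds for the metric kernel. Indeed, $P=\operatorname{Prox}_\lambda^f x$ then satisfies $J(x-P)\in\lambda\partial f(P)$, so the left side is at least $\lambda(f(P)-f(s))\ge0$. In a Hilbert space with $p=2$ the three kernels coincide.

The next fact is standard. We include a proof that covers all three kernels.

**Lemma 2.1.** *Let $f$ be as in Definition 2.2, with $\arg\min f\ne\emptyset$, and let $P_k=\operatorname{Prox}_{\lambda_k}^f a_k$ with $\lambda_k\ge\lambda>0$. If $a_k\rightharpoonup a$ and $a_k-P_k\to0$, then $a\in\arg\min f$.*

*Proof.* On a bounded set, each kernel satisfies $0\le d(v,x)\le\|v-x\|\,\omega(\|v-x\|)$ for some nondecreasing $\omega$ with $\omega(0+)=0$. For the Bregman kernels this follows from $\Delta_p(x,v)+\Delta_p(v,x)=\langle Jx-Jv,x-v\rangle$ and the uniform continuity of $J$.

Take $s\in\arg\min f$, $M>\sup_k\|s-P_k\|$ and $t\in(0,1)$. For large $k$, the point $P_k+t(s-P_k)$ lies within $tM$ of $a_k$. Comparing it with the minimizer $P_k$ gives
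$$f(P_k)\le(1-t)f(P_k)+tf(s)+tM\omega(tM)/\lambda .$$
Since $P_k\rightharpoonup a$, we get $f(a)\le\liminf_k f(P_k)\le f(s)+M\omega(tM)/\lambda$. Let $t\to0$. □

## 3. THE ALGORITHM

The hypotheses and the method are those of [4], with the use of (P) made explicit. From now on $J$, $c$ and $C_q$ refer to the space $E$.

**Assumption 3.1.**

1. $E=E_0,E_1,\dots,E_N$ are $p$-uniformly convex and uniformly smooth real Banach spaces. The operators $T_i:E\to E_i$ are bounded and linear, and $T_0=I$.
2. Each $f_i:E_i\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and its proximal maps satisfy (P). The last condition is automatic for metric proximal maps.
3. $S_1,\dots,S_m:E\to E$ are Bregman relatively nonexpansive, and the set $\Gamma$ in (1.1) is nonempty. We put $S_0=I$.
4. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Also $\theta>0$, $0<\varepsilon_n=o(\alpha_n)$ and $\lambda_n^i\ge\lambda>0$.
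5. $\beta_{i,n}\in[a,b]\subset(0,1)$ and $\sum_{i=0}^N\beta_{i,n}=1$.
6. $\phi_{n,j}\in(0,1)$, $\sum_{j=0}^m\phi_{n,j}=1$, and $\liminf_n\phi_{n,0}\phi_{n,j}>0$ for each $j$.

**Algorithm 3.1.** Fix $u,x_0,x_1\in E$ and a small $\varepsilon>0$. For $n\ge1$, choose $\theta_n\in[0,\theta]$ with
$$\theta_n\max\{\|x_n-x_{n-1}\|,\ \|Jx_n-Jx_{n-1}\|\}\le\varepsilon_n,$$
and compute
$$\begin{aligned}
Jw_n&=Jx_n+\theta_n(Jx_{n-1}-Jx_n),\\
r_{i,n}&=T_iw_n-\operatorname{Prox}_{\lambda_n^i}^{f_i}T_iw_n,\qquad g_{i,n}=T_i^*J_{E_i}^p r_{i,n},\\
Jv_{i,n}&=Jw_n-\tau_{i,n}g_{i,n}\qquad(i=0,\dots,N),\\
Jy_n&=\sum_{i=0}^N\beta_{i,n}Jv_{i,n},\qquad Jz_n=\sum_{j=0}^m\phi_{n,j}JS_jy_n,\\
Jx_{n+1}&=\alpha_nJu+(1-\alpha_n)Jz_n.
\end{aligned}$$
If $r_{i,n}=0$, the step size $\tau_{i,n}\ge0$ is arbitrary. Otherwise it satisfies
$$\tau_{i,n}>\varepsilon,\qquad \tau_{i,n}^{q-1}<\frac{q\|r_{i,n}\|^p}{C_q\|g_{i,n}\|^q}-\varepsilon. \tag{3.1}$$

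**Remark 3.1.** For $s\in\Gamma$, inequality (P) gives
$$\|r_{i,n}\|^p\le\langle J_{E_i}^pr_{i,n},T_iw_n-T_is\rangle=\langle g_{i,n},w_n-s\rangle. \tag{3.2}$$
So the denominator in (3.1) is nonzero. Since $\|g_{i,n}\|^q\le\|T_i\|^q\|r_{i,n}\|^p$, one sufficiently small $\varepsilon$ makes (3.1) solvable for all $i$ and $n$.

**Remark 3.2.** The set $\Gamma$ is weakly sequentially closed, by Definition 2.1(b) and because each $T_i^{-1}(\arg\min f_i)$ is closed and convex. Hence the coercive function $\Delta_p(u,\cdot)$ attains its minimum on $\Gamma$. The proof below applies to any minimizer, so it also shows that the minimizer is unique. This point is the Bregman projection $\Pi_\Gamma u$.

## 4. CONVERGENCE ANALYSIS

Let $x^*$ minimize $\Delta_p(u,\cdot)$ on $\Gamma$, and write $D(x)=\Delta_p(x,x^*)$. Thus $D(u)=\min_\Gamma\Delta_p(u,\cdot)$. Collect the residuals of step $n$ in
$$R_n=\sum_{i=0}^N\big(\|g_{i,n}\|^q+\|v_{i,n}-y_n\|^p\big)+\sum_{j=0}^m\|S_jy_n-z_n\|^p+\|z_n-x_{n+1}\|^p .$$

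**Lemma 4.1.** *Under Assumption 3.1, there is $\kappa>0$ such that, for all $n\ge1$,*
$$D(w_n)\le D(x_n)+\varepsilon_n\|w_n-x^*\|, \tag{4.1}$$
$$D(x_{n+1})+\kappa R_n+\alpha_n\Delta_p(u,x_{n+1})\le(1-\alpha_n)D(w_n)+\alpha_nD(u). \tag{4.2}$$

*Proof.* Since $\|Jx_n-Jw_n\|\le\varepsilon_n$, identity (2.2) with $(x,y,s)=(x_n,w_n,x^*)$ gives (4.1).

Next apply (2.2) with $(x,y,s)=(v_{i,n},w_n,x^*)$. By (2.1), (3.2) and then (3.1),
$$D(v_{i,n})\le D(w_n)+\frac{C_q}{q}\tau_{i,n}^q\|g_{i,n}\|^q-\tau_{i,n}\|r_{i,n}\|^p\le D(w_n)-\frac{\varepsilon^2C_q}{q}\|g_{i,n}\|^q .$$
This also holds when $r_{i,n}=0$, since then $g_{i,n}=0$. Now apply (2.3) to the three averages in the algorithm:
$$D(y_n)+\sum_i\beta_{i,n}\Delta_p(v_{i,n},y_n)=\sum_i\beta_{i,n}D(v_{i,n})\le D(w_n)-\frac{\varepsilon^2C_q}{q}\sum_i\beta_{i,n}\|g_{i,n}\|^q,$$
$$D(z_n)+\sum_j\phi_{n,j}\Delta_p(S_jy_n,z_n)=\sum_j\phi_{n,j}D(S_jy_n)\le D(y_n),$$
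$$D(x_{n+1})+\alpha_n\Delta_p(u,x_{n+1})+(1-\alpha_n)\Delta_p(z_n,x_{n+1})=\alpha_nD(u)+(1-\alpha_n)D(z_n).$$
Multiply the first two lines by $1-\alpha_n$ and add the third. The weights $\beta_{i,n}$, $\phi_{n,j}$ and $1-\alpha_n$ are bounded away from zero, so the left inequality in (2.1) yields (4.2). □

**Theorem 4.1.** *Under Assumption 3.1, every sequence $\{x_n\}$ produced by Algorithm 3.1 converges in norm to $x^*=\Pi_\Gamma u$.*

*Proof.* Fix $\delta>0$. We claim that
$$D(x_{n+1})\le\max\{2\delta,\ D(x_n)-\delta\alpha_n\}\quad\text{for all large }n. \tag{4.3}$$
This suffices. Since $D\ge0$ and $\sum_n\alpha_n=\infty$, (4.3) forces $D(x_n)$ to enter $[0,2\delta]$ and remain there. As $\delta$ is arbitrary, $D(x_n)\to0$, and $x_n\to x^*$ by (2.1).

Only the indices in
$$K=\{n:\ D(x_{n+1})>D(x_n)-\delta\alpha_n\}$$
can violate (4.3). We may assume that $K$ is infinite, and we take all limits along $K$. For $n\in K$, (4.1) gives $D(x_{n+1})>D(w_n)-\varepsilon_n\|w_n-x^*\|-\delta\alpha_n$. Insert this into (4.2) and divide by $\alpha_n$:
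$$D(w_n)+\frac{\kappa R_n}{\alpha_n}+\Delta_p(u,x_{n+1})\le D(u)+\delta+\frac{\varepsilon_n}{\alpha_n}\|w_n-x^*\|. \tag{4.4}$$
The terms on the left are nonnegative, and $D(w_n)\ge c\|w_n-x^*\|^p$ with $p>1$. Hence $\{w_n\}_{n\in K}$ is bounded, and then $R_n=O(\alpha_n)\to0$.

In particular $g_{i,n}\to0$, so $r_{i,n}\to0$ by (3.2). Since $T_0=I$, we have $\|g_{0,n}\|^q=\|r_{0,n}\|^p$, and (3.1) gives $\tau_{0,n}^{q-1}<q/C_q$ whenever $g_{0,n}\ne0$. Thus $Jv_{0,n}-Jw_n\to0$, and $v_{0,n}-w_n\to0$ by (2.1). Together with $R_n\to0$ and $S_0=I$, this shows that the distance between any two of
$$w_n,\quad v_{0,n},\quad y_n,\quad z_n,\quad S_jy_n,\quad x_{n+1}$$
tends to zero.

So $\{x_{n+1}\}_{n\in K}$ is bounded, and each of its weak subsequential limits lies in $\Gamma$: apply Definition 2.1(b) to $y_n$ and Lemma 2.1 to $T_iw_n$. By reflexivity and weak lower semicontinuity,
$$\liminf\Delta_p(u,x_{n+1})\ge\min_\Gamma\Delta_p(u,\cdot)=D(u).$$
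Now (4.4) gives $\limsup D(w_n)\le\delta$. By (4.2), $D(x_{n+1})\le D(w_n)+\alpha_nD(u)\le2\delta$ for all large $n\in K$. This proves (4.3). □

The inertial step was used only through $\|Jw_n-Jx_n\|\le\varepsilon_n$. We therefore also obtain [4, Corollary 4.1], where the inertial term has the opposite sign.

**Corollary 4.1.** *Let the $E_i$ be real Hilbert spaces, with $p=q=2$ and $C_2=1$. Let each $S_j$ be quasi-nonexpansive with $I-S_j$ demiclosed at zero, and keep the rest of Assumption 3.1, in which (P) is now automatic. Then Algorithm 3.1, with either sign in $w_n=x_n\pm\theta_n(x_n-x_{n-1})$, converges in norm to the metric projection of $u$ onto $\Gamma$.*

## 5. AN EXAMPLE

We show that, for either Bregman kernel, Theorem 4.1 fails if (P) is removed from Assumption 3.1.

**Example 5.1.** Let $E=E_1$ be the Euclidean plane and let $p=4$. This space is uniformly smooth. It is $2$-uniformly convex and hence $4$-uniformly convex. Here $Jx=\|x\|^2x$, with derivative $H(x)=\|x\|^2I+2xx^{\mathsf T}$.

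Put $e=(0,1)$ and $Q=\{x:\langle e,x\rangle\le1\}$. Take $N=m=1$, $T_1=S_1=I$ and $f_1=0$, and let $f_0$ be the indicator function of $Q$, so that $\Gamma=Q$. Choose
$$\theta_n=0,\quad \beta_{i,n}=\phi_{n,j}=\tfrac12,\quad \lambda_n^i=1,\quad \alpha_n=\tfrac1{n+1},\quad \varepsilon_n=\alpha_n^2 .$$
The starting points are arbitrary. So are the step sizes, subject to (3.1), which is solvable for small $\varepsilon$ because $T_0=I$ and $r_{1,n}=0$.

Let $s=(1,1)$ and $u=J^{-1}(Js+e)$. For $y\in Q$, (2.2) gives
$$\Delta_p(u,y)=\Delta_p(u,s)+\Delta_p(s,y)+\langle e,s-y\rangle\ge\Delta_p(u,s)+\Delta_p(s,y),$$
so $\Pi_\Gamma u=s$. With $P_n=\operatorname{Prox}_1^{f_0}x_n$ and $r_n=x_n-P_n$, the algorithm reads
$$Jx_{n+1}-Jx_n=\alpha_n(Ju-Jx_n)-\tfrac12(1-\alpha_n)\tau_{0,n}\|r_n\|^2r_n. \tag{5.1}$$

Suppose that $x_n\to s$. Then $c\|r_n\|^4\le d(P_n,x_n)\le d(s,x_n)\to0$, so $P_n\to s$. The first-order condition for minimizing $d(\cdot,x_n)$ on $Q$ is $A_nr_n=t_ne$ with $t_n\ge0$, where
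$$A_n=\begin{cases}\int_0^1H(P_n+\sigma r_n)\,d\sigma,&\text{if } d(v,x)=\Delta_p(x,v),\\[2pt] H(P_n),&\text{if } d(v,x)=\Delta_p(v,x).\end{cases}$$
In both cases
$$A_n\to H(s)=\begin{pmatrix}4&2\\2&4\end{pmatrix},\qquad A_n^{-1}e\to\tfrac16(-1,2).$$
For $h=(3,1)$ we therefore have $\langle r_n,h\rangle\le0$ for large $n$, while $\langle Ju-Jx_n,h\rangle\to\langle e,h\rangle=1$. By (5.1),
$$\langle Jx_{n+1}-Jx_n,h\rangle\ge\alpha_n/2\quad\text{for large }n.$$
Summing gives $\langle Jx_n,h\rangle\to\infty$, a contradiction. Hence $\{x_n\}$ does not converge to $\Pi_\Gamma u$.

## 6. CONCLUSION

Under the resolvent inequality invoked in [4], the convergence theorem of that paper follows from the averaging identity (2.3) and the single estimate (4.4), for all the original parameters. The resolvent inequality is automatic for metric proximal maps, and so for the usual proximal maps in Hilbert spaces. For Bregman proximal maps, Example 5.1 shows that it cannot be omitted.
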